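# Sharp Regret Bounds for the Episodic Risk-Sensitive Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal regret for learning a finite-horizon risk-sensitive linear quadratic regulator over $N$ episodes, including the leading constant. When the optimal controller identifies the system, the local minimax regret is asymptotically $\kappa_1\log N$ for an explicit constant $\kappa_1$. At every other nontrivial system it has order $\sqrt N$. Outside a Lebesgue null set it is then asymptotically $\kappa_2\sqrt N$, where $\kappa_2$ is the value of an experiment design problem. The lower bounds hold for all causal randomized policies. One anytime least-squares algorithm attains $\kappa_1$ in the first case and has $O(\sqrt N)$ regret in all cases, without knowing which case holds. A second algorithm attains $\kappa_2$. This improves both regret bounds of Xu, Gao and He (2024) and answers their question about lower bounds. The proofs rest on a pathwise lower bound for the risk-sensitive loss and on a van Trees inequality applied conditionally on the data.

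## 1. Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected cost by a criterion that gives extra weight to bad outcomes. Its basic model with continuous states and actions is the linear exponential-of-quadratic regulator (LEQR) of Jacobson (1973). We study an agent who controls this model for $N$ episodes of length $T$ without knowing the system matrices.

Xu, Gao and He (2024) gave the first regret bounds for this problem, building on the risk-neutral analysis of Basei et al. (2022). Under an identifiability condition, their greedy algorithm has regret $O(\log N\log\log N)$. Without that condition, a different algorithm has regret $\sqrt N$ times logarithmic factors. Both bounds grow exponentially in $T$, and lower bounds were left open.

More is known about rates for the risk-neutral regulator (LQR) run along one long trajectory. Simchowitz and Foster (2020), Cassel et al. (2020) and Ziemann and Sandberg (2022) proved square-root lower bounds. Wang and Janson (2022) matched this rate in probability. Liu (2026) located the boundary between logarithmic and square-root local minimax regret, and Vignola et al. (2026) treated singular input penalties. These results do not identify the optimal constant.

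Optimal constants are known in special models. Lai (1986) and Lai and Wei (1987) found logarithmic constants for minimum-variance regulation. Colin et al. (2023) optimized exploration for an approximate model of the regret. Gradina (2026) proved a sharp square-root constant, attained by explore-then-commit, in a scalar model without state dynamics where only injected probes carry information. We know of no sharp square-root constant for a regulator with unknown $(A,B)$, even in the risk-neutral case.

We obtain three main results.

- First, Algorithm 1 has regret $O(\sqrt N)$ with no logarithmic factor. Under identifiability, the same algorithm has regret at most $(\kappa_1+\eta)\log N+O(1)$ for every $\eta>0$ (Theorem 1).
- Second, Algorithm 2 has expected regret at most $(\kappa_2+\eta)\sqrt N$ for large $N$ (Theorem 2).
- Third, both rates are optimal, and both constants are optimal at almost every system (Theorem 3).

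The lower bounds face two difficulties. First, the risk-sensitive loss is nonlinear in the law of the trajectory. It discounts trajectories with low cost, so the agent can explore more cheaply after favorable noise. We handle this by bounding the loss of any policy below by the mean of a function of its path. Second, bounding the regret separately by the exploration cost and by the estimation error loses a factor of two. Conditioning on all the data makes these two costs add.

Several ingredients come from earlier work. The van Trees inequality (Gill and Levit, 1995) was applied to regulators by Ziemann and Sandberg (2022). Occasional probing and the telescoping analysis of least squares follow the tradition of Lai (1986) and Lai and Wei (1987). The Hessian-weighted design criterion appears in Wagenmaker et al. (2021), and expressing a regret constant as an optimal allocation over policies goes back to Graves and Lai (1997).

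## 2. Problem Formulation

### 2.1 The LEQR problem

Fix $T\ge2$ and $x_0\in\mathbb R^n$. Write $\theta=[A\ B]\in\mathbb R^{n\times d}$, where $d=n+m$, and $z_t=(x_t,u_t)\in\mathbb R^d$. The dynamics are
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\qquad t=0,\dots,T-1,\tag{1}$$
with independent $w_t\sim\mathcal N(0,I)$. A *policy* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed. A symbol without its time index, such as $z$ or $w$, denotes the whole sequence. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\mathbb B(\theta,r)$ for a closed Frobenius ball.

Let $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. The matrices $Q,Q_T\succeq0$ and $R\succ0$ are known. For $\gamma>0$, the cost of a policy is
$$J_\theta(\pi)=\frac1\gamma\log\mathbb E^\pi_\theta e^{\gamma Y},\qquad Y=\frac12\Big(\sum_{t<T}c_t+x_T^\top Q_Tx_T\Big).$$
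All statements and proofs also hold for $\gamma=0$, with expressions such as $(e^{\gamma a}-1)/\gamma$ read as their limits and $J_\theta(\pi)=\mathbb E^\pi_\theta Y$.

Starting from $P_T=Q_T$, define
$$\begin{aligned}
\widetilde P_{t+1}&=(I-\gamma P_{t+1})^{-1}P_{t+1},& M_t&=R+B^\top\widetilde P_{t+1}B,\\
K_t&=-M_t^{-1}B^\top\widetilde P_{t+1}A,& P_t&=Q+K_t^\top RK_t+(A+BK_t)^\top\widetilde P_{t+1}(A+BK_t).
\end{aligned}\tag{2}$$
Let $\Theta$ be the open set of systems with $I-\gamma P_t\succ0$ for $1\le t\le T$. We always assume $\theta\in\Theta$. The feedback $u_t=K_tx_t$, denoted $K(\theta)$, is then optimal (Jacobson, 1973). Its cost is $J^\star_\theta$, and the *loss* of a policy is $\rho_\theta(\pi)=J_\theta(\pi)-J_\theta^\star$.

### 2.2 Finite-horizon episodic RL in LEQR

Before episode $k$, the agent selects a policy $\pi^k$ using the earlier episodes. As in Xu et al. (2024),
$$\operatorname{Regret}(N)=\sum_{k=1}^N\rho_k,\qquad \rho_k=\rho_\theta(\pi^k).$$
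A poor controller can have infinite loss in a single episode. The upper bounds therefore need a starting controller with finite cost.

**Assumption 1.** The agent knows a linear feedback $K^0=(K^0_t)$ with $J_\theta(K^0)<\infty$.

The bounds of Xu et al. also require this of their initial controller, since otherwise the regret of the first episode is infinite. Let $\pi^0$ be the policy $u_t=K_t^0x_t+g_t$, where the $g_t$ are independent and uniform on $\{\pm1\}^m$.

A closed ball $\mathcal B\subset\Theta$ is *safe* if $\rho_{\vartheta}(K(\vartheta'))\le1$ for all $\vartheta,\vartheta'\in\mathcal B$. Our algorithms take a safe ball as input. In high-probability statements this requires no extra knowledge, by the following result (proved in Appendix B.2).

**Proposition 1.** *Under Assumption 1 there are $r,C>0$ with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, a warm-up that needs only $K^0$ and $\delta$ stops after at most $C\log(e/\delta)$ episodes of $\pi^0$ and returns a safe ball containing $\mathbb B(\theta,r)$.*

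The *greedy policy* $\bar K(\vartheta)$ is $K(\vartheta)$ if the estimate $\vartheta$ is defined and lies in $\mathcal B$. Otherwise it is the optimal feedback for the center of $\mathcal B$.

### 2.3 Information and curvature

Define
$$G_\theta(\pi)=\mathbb E_\theta^\pi\sum_{t<T}z_tz_t^\top,\qquad G=G(\theta)=G_\theta(K(\theta)).$$
We call $\theta$ *identifiable* if $G\succ0$. This is the condition used in the proof of Theorem 1 of Xu et al. Their Assumption 1 is slightly weaker, because it involves all of $K_0$ although only $K_0x_0$ is played. For example, $G$ is always singular if $n=m=1$, $T=2$ and $x_0=0$.

Next, set $F_t=(I-\gamma P_{t+1})^{-1}(A+BK_t)$ and
$$\Sigma_0=x_0x_0^\top,\qquad \Sigma_{t+1}=F_t\Sigma_tF_t^\top+(I-\gamma P_{t+1})^{-1}.\tag{3}$$
Let $\dot K_t[D]$ be the derivative of $K_t(\theta)$ in the direction $D\in\mathbb R^{n\times d}$, and let $\iota_1,\dots,\iota_n$ be the standard basis of $\mathbb R^n$. Define a quadratic form $\mathcal H$ and a $d\times d$ matrix $H=H(\theta)\succeq0$ by
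$$\mathcal H(D)=\frac12\sum_{t<T}\operatorname{tr}\big(\dot K_t[D]^\top M_t\dot K_t[D]\,\Sigma_t\big),\qquad v^\top Hv=\sum_{i=1}^n\mathcal H(\iota_iv^\top).\tag{4}$$

Finally, $\theta$ is *trivial* if $P_1Ax_0=0$ and $P_tA=0$ for $2\le t\le T$. The optimal control is then zero. A system is nontrivial if $Q_TA\ne0$, or if $T\ge3$ and $QA\ne0$.

## 3. A Sharp Logarithmic Regret Bound

### 3.1 A least-squares algorithm with occasional exploration

The least-squares estimate from a set of episodes is $(\sum x_{t+1}z_t^\top)(\sum z_tz_t^\top)^{-1}$, where the sums run over those episodes and all $t<T$. Let $\hat\theta_k$ and $V_k=\sum z_tz_t^\top$ be the estimate and Gram matrix from the first $k$ episodes. Let $\tilde\theta_j$ be the estimate from the first $j$ exploration episodes alone.

> **Algorithm 1.** Input: $K^0$ and a safe ball $\mathcal B$. Set $j=0$. In episode $k=1,2,\dots$, apply the first rule whose condition holds.
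>
> 1. If $\lambda_{\min}(V_{k-1})\ge k^{3/4}$, play $\bar K(\hat\theta_{k-1})$.
> 2. If $j<\sqrt k$, explore by playing $\pi^0$, and increase $j$ by one.
> 3. Otherwise, play $\bar K(\tilde\theta_j)$.

### 3.2 Logarithmic regret

For identifiable $\theta$, define
$$\kappa_1(\theta)=\operatorname{tr}(HG^{-1}).$$

**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal B\supset\mathbb B(\theta,r)$ is safe. Let $\delta\in(0,1)$. Algorithm 1 satisfies the following bounds.*

*(a) For each $N$, with probability at least $1-\delta$,*
$$\operatorname{Regret}(N)\le C\sqrt N\log(e/\delta).$$

*(b) If $\theta$ is identifiable and $\eta>0$, then with probability at least $1-\delta$, simultaneously for all $N$,*
$$\operatorname{Regret}(N)\le(\kappa_1(\theta)+\eta)\log N+C_\eta\log^2(e/\delta).$$

*The constants do not depend on $N$ or $\delta$, depend on $\mathcal B$ only through $r$, and are locally uniform in $\theta$.*

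By Proposition 1, both bounds hold under Assumption 1 alone if the warm-up is run first. Part (b) removes the factor $\log\log N$ from Theorem 1 of Xu et al. and makes the coefficient of $\log N$ independent of $\delta$. Part (a) removes the logarithms of $N$ from their Theorem 2.

### 3.3 Proof sketch of Theorem 1

The full proof is in Appendix B.

**Step 1:** An exact loss identity gives $\rho_\theta(K(\theta+D))=\mathcal H(D)+O(|D|^3)$.

**Step 2:** Each of the three rules contributes $O(\sqrt N)$ regret.

**Step 3:** Under identifiability, $V_k/k\to G$, so eventually only rule 1 is used. A telescoping identity then shows that episode $k$ contributes about $\kappa_1/k$.

## 4. A Sharp Square-Root Regret Bound

### 4.1 A least-squares algorithm with designed exploration

A *design* at $\theta$ is a finite list $\mathcal D=(\omega_i,\pi_i)$ of positive weights and policies of finite loss such that $G_\theta(\mathcal D)=\sum_i\omega_iG_\theta(\pi_i)\succ0$. Define
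$$\Phi_\theta(\mathcal D)=\sum_i\omega_i\rho_\theta(\pi_i)+\operatorname{tr}\big(H(\theta)G_\theta(\mathcal D)^{-1}\big),\qquad\kappa_2(\theta)=\inf_{\mathcal D}\Phi_\theta(\mathcal D).\tag{5}$$
A design is *$L$-bounded at $\vartheta$* if it has at most $L$ policies, each weight is at most $L$, each policy satisfies $|u_t-K_t(\vartheta)x_t|\le L$, and $G_\vartheta(\mathcal D)\succeq I/L$.

> **Algorithm 2.** Input: $N$, $L$, $K^0$ and a safe ball $\mathcal B$.
>
> 1. Play $\pi^0$ for $\lceil N^{1/4}\rceil$ episodes. Round the least-squares estimate to the nearest point $\vartheta$ of a finite $1/N$-net of $\mathcal B$. Use any net point if the estimate is undefined.
> 2. Among designs that are $L$-bounded at $\vartheta$, choose one that minimizes $\Phi_\vartheta$ to within $1/L$. Use $(1,\pi^0)$ if there is none. Play each $\pi_i$ for $\lceil\omega_i\sqrt N\rceil$ episodes.
> 3. In all remaining episodes, play the greedy policy for the least-squares estimate from step 2.

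### 4.2 Square-root regret

**Theorem 2.** *Let $\theta_0$ satisfy Assumption 1 and lie in the interior of the safe ball $\mathcal B$. For every $\eta>0$ and every sufficiently large $L$, there is $\varepsilon>0$ such that Algorithm 2 satisfies*
$$\limsup_{N\to\infty}\ \sup_{\theta\in\mathbb B(\theta_0,\varepsilon)}\frac{\mathbb E_\theta\operatorname{Regret}(N)}{\sqrt N}\le\kappa_2(\theta_0)+\eta.$$

Risk aversion changes the price of exploration. A deterministic perturbation $g$ of the control at time $t$ costs $\frac12g^\top M_tg$. A small perturbation applied only when $x_1,\dots,x_t$ are near zero costs about $\frac12\zeta_tg^\top M_tg$ per use, where $\zeta_t\le1$ is defined in Appendix D.1. This factor decays exponentially in $t$ when $\gamma>0$ and $Q\succ0$. For this reason, (5) ranges over nonlinear policies.

### 4.3 Proof sketch of Theorem 2

The full proof is in Appendix C.

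**Step 1:** Designs with bounded perturbations approach the infimum in (5), and their values are continuous in the system.

**Step 2:** Exploration costs about $\sqrt N$ times the first term of $\Phi_\theta$. The remaining episodes cost about $\sqrt N$ times the second.

## 5. Matching Lower Bounds

### 5.1 The local minimax regret

For $\mathbb B(\theta_0,\varepsilon)\subset\Theta$, let
$$\mathcal M_N(\theta_0,\varepsilon)=\inf_{\text{algorithms}}\ \sup_{\theta\in\mathbb B(\theta_0,\varepsilon)}\mathbb E_\theta\operatorname{Regret}(N).$$
The algorithms may know $\theta_0$, $\varepsilon$ and $N$.

**Theorem 3.** *Let $\theta_0\in\Theta$.*

*(a) If $\theta_0$ is identifiable, then*
$$\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\frac{\mathcal M_N(\theta_0,\varepsilon)}{\log N}=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac{\mathcal M_N(\theta_0,\varepsilon)}{\log N}=\kappa_1(\theta_0).$$

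*(b) If $\theta_0$ is neither identifiable nor trivial, then $\mathcal M_N(\theta_0,\varepsilon)\asymp\sqrt N$ as $N\to\infty$, for every sufficiently small $\varepsilon>0$.*

*(c) If, in case (b), the rank of $G(\theta)$ is constant near $\theta_0$, then*
$$\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\frac{\mathcal M_N(\theta_0,\varepsilon)}{\sqrt N}=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac{\mathcal M_N(\theta_0,\varepsilon)}{\sqrt N}=\kappa_2(\theta_0)>0.$$

The entries of $P_t$ and $G$ are rational functions of $\theta$. Hence the rank of $G$ is locally constant outside the zero set of a nonzero polynomial. Likewise, the trivial systems form a null set, unless all systems are trivial and there is nothing to learn. So (a) and (c) give the exact constant at almost every system.

Both cases occur generically. If $m>n$, then $G$ is always singular, since the optimal controls lie in the range of $R^{-1}B^\top$. If $m\le n$, $T\ge3$, $Q\succ0$ and $Q_T=0$, then $K_{T-1}=0$ and $K_{T-2}$ has rank $m$ whenever $A$ and $B$ have full rank, which gives $G\succ0$.

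### 5.2 Proof sketch of Theorem 3

The full proof is in Appendix D.

**Step 1:** Convex duality in (5) gives a quadratic price for deviations from the optimal control.

**Step 2:** The loss of any policy dominates the mean of a function of its path. This function charges the dual price for every deviation and the true curvature for small deviations.

**Step 3:** We draw $\theta$ from a narrow prior and condition on all the data. The conditional means of the deviations pay for the information collected. Their conditional variances are bounded below by the inverse of that information. The two terms add up to at least about $\kappa_2\sqrt N$.

## 6. Conclusion and Future Work

We have found the first-order asymptotics of the optimal regret for episodic LEQR at almost every system. Appendix E shows that, under a small-risk condition, $\kappa_1$ grows at most linearly in $T$ and $\kappa_2$ decays exponentially in $T$.

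Three questions remain. On the null set where the rank of $G$ jumps, we obtain the rate at nontrivial systems but not the constant. We do not control how the lower-order terms depend on $T$. We also make no claim that the safety test in the warm-up or the design step of Algorithm 2 can be computed efficiently.

## Appendix A. The Risk-Sensitive Performance Loss

Positive constants $c,C$ may change from line to line. They never depend on $N$, $k$ or $\delta$.

### A.1 An exact identity

Let
$$\mathcal V_t(x)=\tfrac12x^\top P_tx+b_t,\qquad b_t=-\frac1{2\gamma}\sum_{s=t+1}^T\log\det(I-\gamma P_s)\ge0,$$
so that $\mathcal V_0(x_0)=J_\theta^\star$. Along any path, define
$$e_t=u_t-K_tx_t,\qquad a_t=\tfrac12e_t^\top M_te_t,\qquad Z_t=\exp\Big(\gamma\Big[\tfrac12\sum_{s<t}c_s+\mathcal V_t(x_t)-J_\theta^\star\Big]\Big).$$

**Lemma 1.** *For every policy, as an identity in $[0,\infty]$,*
$$\frac{e^{\gamma\rho_\theta(\pi)}-1}{\gamma}=\sum_{t<T}\mathbb E_\theta^\pi\Big[Z_t\,\frac{e^{\gamma a_t}-1}{\gamma}\Big].\tag{6}$$
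*Moreover, $\mathbb E|z|^2\le C(1+\rho_\theta(\pi))$ and $\mathbb E|e|^2\le C\rho_\theta(\pi)$, uniformly in $\pi$ and locally uniformly in $\theta$.*

*Proof.* Gaussian integration gives
$$\mathbb E\big[e^{\gamma\mathcal V_{t+1}(x_{t+1})}\mid z_0,\dots,z_t\big]=\exp\big(\gamma b_t+\tfrac\gamma2(\theta z_t)^\top\widetilde P_{t+1}\theta z_t\big).$$
By (2), $c_t+(\theta z_t)^\top\widetilde P_{t+1}\theta z_t=x_t^\top P_tx_t+2a_t$. Hence $\mathbb EZ_{t+1}=\mathbb EZ_t+\mathbb E[Z_t(e^{\gamma a_t}-1)]$. Since $Z_0=1$ and $\mathbb EZ_T=e^{\gamma\rho}$, this proves (6).

Jensen's inequality gives $\mathbb EY\le J_\theta^\star+\rho$. We have $|u|^2\le CY$, and both $z$ and $e$ are affine in $(u,w)$. Thus $\mathbb E|z|^2+\mathbb E|e|^2\le C(1+\rho)$. This also proves the bound on $\mathbb E|e|^2$ when $\rho\ge1$. When $\rho\le1$, use (6) together with $Z_t\ge e^{-\gamma J_\theta^\star}$ and $M_t\succeq R$. ∎

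### A.2 Smoothness and the second-order expansion

**Lemma 2.** *Suppose a linear feedback $K^\circ$ has $J_\theta(K^\circ)<\infty$. Consider policies $u_t=K'_tx_t+\varphi_t$, where $\varphi_t$ is a function of $x_0,\dots,x_t$ and the seed, with $|\varphi_t|\le L$. Then $J_\vartheta$ and $G_\vartheta$ are smooth in $(\vartheta,K')$ near $(\theta,K^\circ)$. They and their derivatives of each order are bounded there, uniformly in $\varphi$.*

*Proof.* Given the seed, $\mathbb Ee^{\gamma Y}$ is a constant times
$$\int\exp\Big(\gamma Y-\frac12\sum_t|x_{t+1}-\vartheta z_t|^2\Big)\,dx_1\cdots dx_T.$$
The exponent is a quadratic polynomial in $(x,\varphi)$ whose coefficients are polynomial in $(\vartheta,K')$. At $(\theta,K^\circ)$ with $\varphi=0$ the integral is finite, so the part that is quadratic in $x$ is negative definite. This persists nearby. The integrand and each of its parameter derivatives are therefore bounded by $Ce^{-c|x|^2}$, uniformly in $\varphi$. The same bound holds for the integral defining $G_\vartheta$. Differentiate under the integral. ∎

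In particular, every small enough ball around a point of $\Theta$ is safe, and $\pi^0$ has finite loss. Also $G_\theta(\pi^0)\succ0$, because $\mathbb Ex_1x_1^\top\succeq I$ and $g_1$ is independent of $x_1$.

**Lemma 3.** *Locally uniformly in $\theta$, $\rho_\theta(K(\theta+D))=\mathcal H(D)+O(|D|^3)$ as $D\to0$.*

*Proof.* By Lemma 2 the left side is smooth in $(\theta,D)$, so it suffices to find its quadratic term. Replace $D$ by $sD$ in (6) and divide by $s^2$. Dominated convergence, with a Gaussian bound as in Lemma 2, gives the limit
$$\frac12\sum_t\mathbb E_\theta^{K(\theta)}\big[Z_t\,x_t^\top\dot K_t[D]^\top M_t\dot K_t[D]x_t\big].$$
Under $K(\theta)$, the process $Z_t$ is a martingale of mean one. Used as a density, it changes the transition law to $\mathcal N(F_tx_t,(I-\gamma P_{t+1})^{-1})$. Hence $\mathbb E[Z_tx_tx_t^\top]=\Sigma_t$, and the limit is $\mathcal H(D)$. ∎

*Remark.* The loss formula in Appendix A.3 of Xu et al. omits this change of measure, so we do not use it. Take $n=m=1$, $T=2$, $x_0=0$ and a gain error $\Delta$ at time 1. Direct integration gives $e^{-2\gamma\rho}=1-\gamma M_1\Delta^2/(1-\gamma P_1)$, whereas their formula gives $1-\gamma M_1\Delta^2$.

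### A.3 Perturbation analysis of the Riccati equation

Write $v=(v_1,v_2)\in\mathbb R^n\times\mathbb R^m$. Since $\mathbb Ex_tx_t^\top\succeq I$ for $t\ge1$, we have $v\in\ker G$ exactly when
$$v_1+K_t^\top v_2=0\quad(1\le t<T),\qquad(v_1+K_0^\top v_2)^\top x_0=0.\tag{7}$$
For such $v$, every path satisfies $v^\top z_t=v_2^\top e_t$.

**Lemma 4.** *If $\theta$ is nontrivial, then $v^\top Hv>0$ for every nonzero $v\in\ker G$.*

*Proof.* Put $E_t=\widetilde P_{t+1}(A+BK_t)$, so that $RK_t+B^\top E_t=0$. For $D=[D_A\ D_B]$, put $D_t=D_A+D_BK_t$. Differentiating (2) gives $\dot P_T=0$ and
$$\begin{aligned}
\dot P_t&=F_t^\top\dot P_{t+1}F_t+E_t^\top D_t+D_t^\top E_t,\\
-M_t\dot K_t&=D_B^\top E_t+B^\top(I-\gamma P_{t+1})^{-1}\dot P_{t+1}F_t+B^\top\widetilde P_{t+1}D_t.
\end{aligned}\tag{8}$$
Take $D=\iota_iv^\top$. By (7), $D_t=0$ for $t\ge1$ and $D_0x_0=0$. Thus $\dot P_t=0$ for $t\ge1$, and
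$$v^\top Hv=\frac12\sum_t(v_2^\top M_t^{-1}v_2)\operatorname{tr}(E_t\Sigma_tE_t^\top).$$
Here $v_2\ne0$ by (7), and $\Sigma_t\succeq I$ for $t\ge1$. If the sum vanishes, then $E_0x_0=0$ and $E_t=0$ for $t\ge1$. It follows that $K_0x_0=0$ and $K_t=0$ for $t\ge1$. Substituting back into $E_t$ shows that $\theta$ is trivial. ∎

## Appendix B. Regret Analysis of Algorithm 1

### B.1 Bounds for the estimation error

Lemma 3 and the inclusion $\mathbb B(\theta,r)\subset\mathcal B$ give, for all $D$,
$$\rho_\theta(\bar K(\theta+D))\le\min\{1,\ \mathcal H(D)+C|D|^3\}\le C|D|^2.\tag{9}$$
Every policy used satisfies
$$|z|\le C(1+|w|).\tag{10}$$
This is clear for $\pi^0$. For a greedy policy, $z$ is affine in $w$ and $\mathbb E|z|^2\le C$ by Lemma 1.

Let $\mathcal F_k$ be generated by the observations and randomization through episode $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put
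$$G_k=\sum_tz^k_tz_t^{k\top},\qquad\Xi_k=\sum_tw^k_tz_t^{k\top},\qquad X_k=\sum_{i\le k}\Xi_i.$$
Then $\hat\theta_k-\theta=X_kV_k^{-1}$. Given $\mathcal F_{k-1}$, the rows of $\Xi_k$ are centered and uncorrelated, and each has covariance $\mathbb E_{k-1}G_k$. By (4), for any fixed symmetric $S$,
$$\mathbb E_{k-1}\mathcal H(\Xi_kS)=\operatorname{tr}\big(HS\,(\mathbb E_{k-1}G_k)\,S\big).\tag{11}$$

We use two standard inequalities. First, suppose $y_k$ is adapted and $\mathbb E_{k-1}e^{|y_k|/C}\le2$. The sub-exponential moment bound (Vershynin, 2018, Proposition 2.7.1) and Ville's inequality give a constant $C'$ with the following property. For predictable $|\alpha_k|\le1/C'$, with probability at least $1-\delta$,
$$\sum_{k\le N}\alpha_k(y_k-\mathbb E_{k-1}y_k)\le C'\sum_{k\le N}\alpha_k^2+\log(1/\delta)\quad\text{for all }N.\tag{12}$$
By (10), this applies to the entries of $G_k$ and $\Xi_k$. Constant weights give
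$$\mathbb P\Big(|X_k|+\Big|V_k-\sum_{i\le k}\mathbb E_{i-1}G_i\Big|>ks\Big)\le Ce^{-ck\min(s,s^2)}.\tag{13}$$

Second, apply Theorem 1 of Abbasi-Yadkori et al. (2011) to each row of $X_k$. With probability at least $1-\delta/2$, for all $k$,
$$|X_k(I+V_k)^{-1/2}|^2\le n\big[\log\det(I+V_k)+2\log(2n/\delta)\big].$$
Whenever $V_k\succeq I$, this implies
$$|\hat\theta_k-\theta|^2\le r_k^2:=\frac{2n[\log\det(I+V_k)+2\log(2n/\delta)]}{\lambda_{\min}(V_k)}.\tag{14}$$

**Lemma 5.** *Consider $j$ independent episodes with prescribed policies satisfying (10). Suppose $\bar V=\mathbb EV_j\succeq c_0jI$. Then, for $0<s\le1$,*
$$\mathbb P\big(\lambda_{\min}(V_j)<c_0j/2\ \text{ or }\ |\hat\theta_j-\theta|>s\big)\le Ce^{-cjs^2},$$
*and*
$$\mathbb E\rho_\theta(\bar K(\hat\theta_j))\le\operatorname{tr}(H\bar V^{-1})+Cj^{-3/2}.$$

*Proof.* The first bound follows from (13). On the event $\lambda_{\min}(V_j)\ge c_0j/2$, we have $|V_j^{-1}-\bar V^{-1}|\le C|V_j-\bar V|/j^2$. By (9), the loss is then at most
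$$\mathcal H(X_j\bar V^{-1})+Cj^{-3}|X_j|^2\big(|X_j|+|V_j-\bar V|\big).$$
The first term has mean $\operatorname{tr}(H\bar V^{-1})$ by (11). The second has mean $O(j^{-3/2})$ by (13). The complementary event has probability at most $Ce^{-cj}$, and the loss on it is at most one. ∎

### B.2 Proof of Proposition 1

Play $\pi^0$ until $V_j\succeq I$ and some $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge2r_j$ makes $\mathbb B(\hat\theta_j,s)$ safe. Return the ball with the largest such $s$.

Fix a dyadic $s_*\le1$ such that $\mathbb B(\theta,2s_*)$ is safe, and work on the event where (14) holds. If $V_j\succeq I$ and $r_j\le s_*/2$, then $\mathbb B(\hat\theta_j,s_*)\subset\mathbb B(\theta,2s_*)$, so $s_*$ passes the test. By (13), this happens by episode $C\log(e/\delta)$ except with probability $\delta/2$.

The returned radius satisfies $s\ge s_*$. Otherwise $r_j\le s/2<s_*/2$, and $s_*$ would also pass. Since $|\hat\theta_j-\theta|\le s/2$, the returned ball contains $\mathbb B(\theta,s_*/2)$. ∎

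### B.3 Proof of Theorem 1

Put $\ell=\log(e/\delta)$ and $\ell_k=\ell+\log k$. It suffices to prove each bound with failure probability $C\delta$ and then rescale $\delta$.

The decision to explore is made before the episode starts. We may therefore regard the exploration episodes as an initial segment of an i.i.d. sequence. By (13), (14), Lemma 5 and a union bound, with probability at least $1-C\delta$ the following hold for all $k$ and $j$:
$$\begin{aligned}
|X_k|+\Big|V_k-\sum_{i\le k}\mathbb E_{i-1}G_i\Big|&\le C\big(\sqrt{k\ell_k}+\ell_k\big),\\
|\hat\theta_k-\theta|^2&\le C\ell_k/\lambda_{\min}(V_k)&&\text{if }V_k\succeq I,\\
|\tilde\theta_j-\theta|^2&\le C\ell_j/j&&\text{if }j\ge C\ell_j.
\end{aligned}\tag{15}$$

**Part (a).** By (9) and (15), rule 1 contributes at most $C\sum_{k\le N}\ell_kk^{-3/4}\le C\sqrt N\ell$. Rule 2 is used at most $\lceil\sqrt N\rceil$ times.

If rule 3 is used in episode $k$, then $j=\lceil\sqrt k\rceil$. By (9) and the tail bound in Lemma 5, $\rho_\theta(\bar K(\tilde\theta_j))$ has $L^p$ norm at most $Cp/j$. By Minkowski's inequality, the total contribution of rule 3 has $L^p$ norm at most $Cp\sqrt N$. Markov's inequality with $p=\ell$ completes the proof.

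**Part (b).** Fix a small $s>0$. Below, $C$ is independent of $s$, while $C_s$ may depend on it.

By (15), every greedy episode $k\ge C_s\ell^2$ uses an estimate within $s$ of $\theta$. By Lemma 2, it satisfies $|\mathbb E_{k-1}G_k-G|\le Cs$. There are at most $C_s\ell^2+\lceil\sqrt k\rceil$ other episodes among the first $k$. Hence there is a deterministic integer $k_1$ with $\ell^2/s\le k_1\le C_s\ell^2$ such that, for all $k\ge k_1$,
$$|V_k/k-G|\le Cs,\qquad|X_k|\le sk,\qquad\lambda_{\min}(V_k)\ge(k+1)^{3/4}.$$
Thus every episode $k>k_1$ uses rule 1. By (9),
$$\rho_k\le\frac{q(X_{k-1})}{k(k-1)},\qquad q(X):=\mathcal H(XG^{-1})+C_1s|X|^2,$$
for some $C_1\ge1$ independent of $s$.

Let $S_N$ be the sum of these upper bounds over $k_1<k\le N$, and let $q(\cdot,\cdot)$ be the bilinear form of $q$. Telescoping $q(X_k)/k$ gives
$$S_N\le\frac{q(X_{k_1})}{k_1}+\sum_{k=k_1+1}^N\frac{2q(X_{k-1},\Xi_k)}k+\sum_{k=k_1+1}^N\frac{q(\Xi_k)}k.\tag{16}$$
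The first term is at most $C_s\ell^2$.

For the second term, apply (12) over $k>k_1$ with
$$y_k=\frac{2q(X_{k-1},\Xi_k)}{|X_{k-1}|},\qquad\alpha_k=\frac{s^2}{C'}\min\Big\{1,\frac{|X_{k-1}|}k\Big\},$$
where $0/0=0$. Since $s|X|^2\le q(X)$, the second term is at most $sS_N+C_s\ell$ for all $N$, except with probability $\delta$.

For the third term, (11) gives $\mathbb E_{k-1}q(\Xi_k)\le\kappa_1+Cs$. By (10), the martingale differences $d_k=(q(\Xi_k)-\mathbb E_{k-1}q(\Xi_k))/k$ have $L^p$ norm at most $Cp^2/k$. For $p\ge2$, the inequalities of Doob and Burkholder (1988) give
$$\Big\|\sup_N\Big|\sum_{k=k_1+1}^Nd_k\Big|\Big\|_{L^p}\le Cp\Big(\sum_{k>k_1}\|d_k\|_{L^p}^2\Big)^{1/2}\le\frac{Cp^3}{\sqrt{k_1}}.$$
With $p=2\ell$, the supremum is at most $C\ell^2$ except with probability $\delta$.

Substituting into (16) gives $(1-s)S_N\le(\kappa_1+Cs)\log N+C_s\ell^2$. The first $k_1$ episodes cost at most $Ck_1$. Choose $s$ small in terms of $\eta$. All constants used are locally uniform in $\theta$. ∎

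## Appendix C. Regret Analysis of Algorithm 2

### C.1 Proof of Theorem 2

Choose a design with $\Phi_{\theta_0}<\kappa_2(\theta_0)+\eta/4$. Modify each of its policies so that it switches to $K(\theta_0)$ as soon as it would use a deviation $|e_t|>b$. By (6), this does not increase the loss. The modified paths agree with the original ones once $b\ge|e|$, and they are dominated by $C(1+|w|+|e|)$, which is square integrable by Lemma 1. So the information matrices converge as $b\to\infty$. We may therefore assume that the policies have the form $u_t=K_t(\theta_0)x_t+\varphi_t$ with bounded $\varphi_t$.

Now replace $K(\theta_0)$ by $K(\vartheta)$ in these policies. By Lemma 2, there is $L_0$ such that, for all $\vartheta$ near $\theta_0$, the resulting design is $L_0$-bounded at $\vartheta$ and has $\Phi_\vartheta\le\kappa_2(\theta_0)+\eta/2$.

Fix $L\ge\max\{L_0,4/\eta\}$. By the uniformity in Lemma 2, we can choose $\varepsilon$ so that, for all $\theta,\vartheta\in\mathbb B(\theta_0,2\varepsilon)$, every design that is $L$-bounded at $\vartheta$ satisfies
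$$G_\theta(\mathcal D)\succeq I/(2L),\qquad\Phi_\theta(\mathcal D)\le\Phi_\vartheta(\mathcal D)+\eta/4.$$

Let $\theta\in\mathbb B(\theta_0,\varepsilon)$. Step 1 costs $O(N^{1/4})$. By Lemma 5, it returns $\vartheta\in\mathbb B(\theta_0,2\varepsilon)$ except with probability $Ce^{-cN^{1/4}}$. The losses of all policies the algorithm can play are uniformly bounded, by Lemma 2 and compactness of $\mathcal B$. The exceptional event therefore contributes $o(1)$ to the expected regret.

Otherwise, the chosen design has $\Phi_\theta(\mathcal D)\le\kappa_2(\theta_0)+\eta$. Step 2 costs $\sqrt N\sum_i\omega_i\rho_\theta(\pi_i)+O(1)$. Given step 1, it consists of $j\asymp\sqrt N$ independent episodes that satisfy (10) and have $\bar V\succeq\sqrt N\,G_\theta(\mathcal D)$. By Lemma 5, the expected cost of step 3 is at most
$$\sqrt N\operatorname{tr}\big(H(\theta)G_\theta(\mathcal D)^{-1}\big)+O(N^{1/4}).$$
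Adding the three costs proves the theorem. ∎

### C.2 The dual of the design problem

Call an $m\times m$ matrix $\Lambda\succeq0$ a *price* at $\theta$ if
$$\rho_\theta(\pi)\ge\mathbb E_\theta^\pi\sum_te_t^\top\Lambda e_t\quad\text{for every policy }\pi.$$
We will use the fact that, for $W\succ0$ and $U$ of full column rank,
$$W^{-1}\succeq U(U^\top WU)^{-1}U^\top.\tag{17}$$
Indeed, multiplying the right side by $W^{1/2}$ on both sides gives an orthogonal projection.

**Lemma 6.** *Let $\theta$ be neither identifiable nor trivial. Let the columns of $U$ be an orthonormal basis of $\ker G$, let $U_2$ be the last $m$ rows of $U$, and put $H_U=U^\top HU$. Then $\kappa_2>0$. Moreover, there is $\Lambda_*\succ0$ such that $U_2\Lambda_*U_2^\top$ is a price and*
$$\operatorname{tr}(\Lambda_*S)+\operatorname{tr}(H_US^{-1})\ge\kappa_2\quad\text{for all }S\succ0.\tag{18}$$

*Proof.* By (7), $S(\pi):=U^\top G_\theta(\pi)U=\mathbb E\sum_tU_2^\top e_te_t^\top U_2$. For symmetric $S$, define
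$$p(S)=\inf\Big\{\sum_i\omega_i\rho_\theta(\pi_i):\ \sum_i\omega_iS(\pi_i)\succeq S\Big\},$$
over finite lists of positive weights and policies of finite loss. This is finite, since adding random signs to $K(\theta)$ gives finite loss and $S(\pi)\succ0$. The function $p$ is subadditive and positively homogeneous, hence convex and continuous. Lemma 1 gives $p(S)\ge c\operatorname{tr}S$, and Lemma 4 gives $H_U\succ0$. Therefore $p(S)+\operatorname{tr}(H_US^{-1})$ attains a positive minimum at some $S_*\succ0$.

By (17), this minimum is at most $\kappa_2$. Conversely, take a list whose information matrix $W=\sum_i\omega_iG_\theta(\pi_i)$ satisfies $U^\top WU\succeq S_*$. Append $K(\theta)$ with weight $\omega$, which adds no loss. Block inversion gives
$$(W+\omega G)^{-1}\to U(U^\top WU)^{-1}U^\top\quad\text{as }\omega\to\infty.$$
So the minimum equals $\kappa_2$.

Set $\Lambda_*=S_*^{-1}H_US_*^{-1}$. Compare $S_*$ with $S_*+hS$ as $h\downarrow0$, using $p(S_*+hS)\le p(S_*)+hp(S)$. This gives $p(S)\ge\operatorname{tr}(\Lambda_*S)$. Taking $S=S(\pi)$ shows that $U_2\Lambda_*U_2^\top$ is a price.

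Comparing $S_*$ with its scalar multiples gives $p(S_*)=\operatorname{tr}(H_US_*^{-1})=\operatorname{tr}(\Lambda_*S_*)$. The left side of (18) is convex in $S$, is stationary at $S_*$, and equals $\kappa_2$ there. ∎

When $\gamma=0$, the loss is linear in the matrices $\Omega_t=\mathbb Ee_te_t^\top$. The proof then reduces (5) to a finite-dimensional convex program:
$$\kappa_2=\min_{\Omega_t\succeq0}\ \frac12\sum_t\operatorname{tr}(M_t\Omega_t)+\operatorname{tr}\Big(H_U\Big(\sum_tU_2^\top\Omega_tU_2\Big)^{-1}\Big).$$

## Appendix D. Proof of the Lower Bounds

### D.1 A pathwise lower bound for the loss

Let $\zeta_t$ be the value of $Z_t$ under the optimal feedback when $x_1=\dots=x_t=0$. Thus $\zeta_0=1$, and for $t\ge1$,
$$\zeta_t=\exp\Big(\gamma\Big[\tfrac12x_0^\top(Q+K_0^\top RK_0)x_0+b_t-J^\star_\theta\Big]\Big).$$

**Lemma 7.** *Let $\Lambda$ be a price at $\theta_0$.*

*(a) At $\theta_0$, we have $\Lambda\preceq\frac12\zeta_tM_t$ for all $t<T$.*

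*(b) For every $s\in(0,1)$, we have $\frac12Z_t(\theta)M_t(\theta)\succeq(1-s)\Lambda$ on every path, provided $|\theta-\theta_0|$ and $|u_0-K_0(\theta_0)x_0|$ are small enough.*

*(c) For every $\eta\in(0,1)$ there are $\tau,\varepsilon_0>0$ such that, for all $\theta\in\mathbb B(\theta_0,\varepsilon_0)$ and all policies,*
$$\rho_\theta(\pi)\ge(1-\eta)\,\mathbb E_\theta^\pi\sum_t\phi_t,\qquad\phi_t=\max\big\{e_t^\top\Lambda e_t,\ \min(\tau,Z_ta_t)\big\}.$$
*Here $e_t$, $Z_t$ and $a_t$ are evaluated at $\theta$.*

*Proof.* (a) Use the optimal feedback, but add a vector $g$ at time $t$ on the event $\mathcal E=\{|x_i|\le h\text{ for }1\le i\le t\}$. By (6),
$$\mathbb P(\mathcal E)\,g^\top\Lambda g\le\rho\le\mathbb E[Z_t\mathbf 1_{\mathcal E}]\,\frac{e^{\gamma g^\top M_tg/2}-1}{\gamma}.$$
Scale $g$ to zero, divide by $\mathbb P(\mathcal E)>0$, and let $h\downarrow0$.

(b) For $t\ge1$, nonnegativity of the costs gives
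$$Z_t\ge\zeta_t\exp\big(\tfrac\gamma2[u_0^\top Ru_0-x_0^\top K_0^\top RK_0x_0]\big).$$
Also $Z_0=\zeta_0$. The claim follows from (a) and continuity in $\theta$.

(c) By Jensen's inequality, the loss of a randomized policy is at least the average of its losses given the seed. So we may assume that $\pi$ is deterministic and that $\rho=\rho_\theta(\pi)$ is finite. Fix a small $s>0$.

*Small loss.* By (6), $a_0\le\rho$. Choose $\bar\rho,\varepsilon_0>0$ so small that $\rho\le\bar\rho$ implies both the conclusion of (b) and $(e^{\gamma\rho}-1)/\gamma\le(1+s)\rho$. For such $\rho$ we have $\phi_t\le Z_ta_t/(1-s)$, and (6) gives
$$\mathbb E\sum_t\phi_t\le\frac{1+s}{1-s}\,\rho.$$

*Large loss.* Suppose $\rho>\bar\rho$, and set $\tau=s\bar\rho/T$. Let $Y_\vartheta(w,e)$ be the total cost of system $\vartheta$ with noise $w$ and controls $K_t(\vartheta)x_t+e_t$. This is a convex quadratic polynomial in $(w,e)$ with coefficients smooth in $\vartheta$. Also $|e|^2\le C(1+|w|^2+Y_\vartheta(w,e))$. Hence, with $\beta=C\varepsilon_0$,
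$$Y_{\theta_0}(w,e)\le(1+\beta)Y_\theta(w,e)+\beta(1+|w|^2).$$

Under $\theta$, the deviations of $\pi$ have the form $e_t=f_t(w_0,\dots,w_{t-1})$. Let $\pi'$ be the policy for system $\theta_0$ with deviations $(1-s)f_t$. It is causal, since under $\theta_0$ the past noise can be recovered from the states. Put $\alpha=(1-s)(1+\beta)$, which is less than one for small $\varepsilon_0$. By convexity in $e$,
$$Y_{\theta_0}(w,(1-s)f)\le\alpha Y_\theta(w,f)+(1-\alpha)Y',\qquad Y'=\frac{sY_{\theta_0}(w,0)+\beta(1+|w|^2)}{1-\alpha}.$$
Hölder's inequality gives
$$\rho_{\theta_0}(\pi')\le\alpha\rho+\Big[\alpha J_\theta^\star+\frac{1-\alpha}\gamma\log\mathbb Ee^{\gamma Y'}-J^\star_{\theta_0}\Big].$$
The bracket does not depend on $\pi$. By continuity of Gaussian integrals, it tends to $(1-s)J^\star_{\theta_0}+sJ^\star_{\theta_0}-J^\star_{\theta_0}=0$ as $\varepsilon_0\downarrow0$. Reduce $\varepsilon_0$ until the bracket is at most $s\bar\rho$.

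Since $\Lambda$ is a price at $\theta_0$, we obtain $(1-s)^2\,\mathbb E\sum_tf_t^\top\Lambda f_t\le(1+s)\rho$. Therefore
$$\mathbb E\sum_t\phi_t\le\mathbb E\sum_tf_t^\top\Lambda f_t+T\tau\le\Big(\frac{1+s}{(1-s)^2}+s\Big)\rho.$$
Choosing $s$ small in terms of $\eta$ proves (c) in both cases. ∎

### D.2 Conditioning on the data

From now on, $G$ and $H$ are evaluated at $\theta_0$. Draw $\theta$ from the density
$$\mu(\theta)\propto\big(1-|\theta-\theta_0|^2/\varepsilon^2\big)_+^4.$$
Expectations now include this draw, and $\mathcal F_j$ still contains only what the agent has seen. Put
$$\xi_j=\mathbb E_j\|\nabla^2\log\mu(\theta)\|>0,\qquad W_j=V_j+\xi_jI.$$
Direct integration gives $\mathbb E\xi_j\le C\varepsilon^{-2}$.

The posterior density given $\mathcal F_j$ is $p(\theta)\propto\mu(\theta)\exp(-\frac12\sum|x_{t+1}-\theta z_t|^2)$. Both $p$ and its gradient vanish on the boundary of the ball. For a smooth scalar function $f$ and a direction $D$, integration by parts gives
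$$\mathbb E_j\partial_Df=-\mathbb E_j[(f-\mathbb E_jf)\,\partial_D\log p],\qquad\mathbb E_j(\partial_D\log p)^2=-\mathbb E_j\partial_D^2\log p\le\operatorname{tr}(DW_jD^\top).$$
Let $\bar g=\mathbb E_j\nabla f\in\mathbb R^{n\times d}$. Cauchy–Schwarz with $D=\bar gW_j^{-1}$ gives the conditional van Trees inequality
$$\operatorname{Var}(f\mid\mathcal F_j)\ge\operatorname{tr}(W_j^{-1}\bar g^\top\bar g).\tag{19}$$

Let $z^{*k}$ be the path of system $\theta_0$ under $K(\theta_0)$, driven by the noise of episode $k$. These paths are i.i.d. A path is affine in $(w,e)$ with coefficients smooth in $\theta$, so Lemma 1 gives
$$\mathbb E|z^k-z^{*k}|^2\le C(\mathbb E\rho_k+\varepsilon^2).\tag{20}$$

**Lemma 8.** *Fix a price $\Lambda$ at $\theta_0$ and $\eta\in(0,1)$. There is a bounded Lipschitz matrix function $\Psi$ of the path, with $\mathbb E\Psi(z^{*1})\succeq H-\eta I$, for which the following holds. For all small $\varepsilon$, every algorithm with finite expected regret, and all $k\le j$,*
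$$\mathbb E\rho_k\ge(1-\eta)^3\,\mathbb E\Big[\sum_t\bar e_t^{k\top}\Lambda\bar e_t^k+\operatorname{tr}(W_j^{-1}\widehat H_{k,j})\Big].\tag{21}$$
*Here $\bar e_t^k=\mathbb E_je_t^k$, and $\widehat H_{k,j}\succeq0$ is a random matrix with $|\widehat H_{k,j}-\Psi(z^k)|\le C\varepsilon$.*

*Proof.* Let $Z_t^0$ and $M_t^0$ be the values at $\theta_0$. Let $g_{t,i}(\theta)$ be the gradient in $\theta$ of the $i$th coordinate of $(M_t^0)^{1/2}K_t(\theta)x_t$, with $x_t$ held fixed. Define
$$\Psi(z)=\frac{\chi(z)}2\sum_{t,i}Z_t^0\,g_{t,i}(\theta_0)^\top g_{t,i}(\theta_0).$$
Here $\chi$ is a Lipschitz cutoff with values in $[0,1]$. It equals one if $|z|\le b$ and $u_t=K_t(\theta_0)x_t$ for all $t$. It vanishes unless $|z|\le2b$ and $|u_t-K_t(\theta_0)x_t|\le h$ for all $t$.

Without the cutoff, the mean of $\Psi(z^{*1})$ would be $H$, by (4) and $\mathbb E[Z^0_tx_tx_t^\top]=\Sigma_t$. So we can choose $b$ such that $\mathbb E\Psi(z^{*1})\succeq H-\eta I$ for every $h$. Then choose $h$ and $\varepsilon$ so small that, wherever $\chi>0$ and for every $\theta\in\mathbb B(\theta_0,\varepsilon)$,
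$$Z_ta_t\le\tau,\qquad Z_tM_t\succeq(1-\eta)Z_t^0M_t^0,\qquad\tfrac12Z_t^0M_t^0\succeq(1-\eta)\Lambda.$$
The last condition uses Lemma 7(b), and $\tau$ comes from Lemma 7(c).

The path $z^k$ is $\mathcal F_j$-measurable. If $\chi(z^k)>0$, splitting $e_t$ into its conditional mean and fluctuation gives
$$\mathbb E_j\phi_t\ge(1-\eta)^2\Big[\bar e_t^\top\Lambda\bar e_t+\tfrac12\chi Z_t^0\operatorname{tr}\big(M_t^0\operatorname{Cov}(K_t(\theta)x_t\mid\mathcal F_j)\big)\Big].$$
If $\chi(z^k)=0$, the same inequality follows from $\phi_t\ge e_t^\top\Lambda e_t$ and Jensen's inequality.

Apply (19) to each coordinate of $(M_t^0)^{1/2}K_t(\theta)x_t$. Then apply Lemma 7(c) conditionally on $\theta$ and the earlier episodes. This proves (21), where $\widehat H_{k,j}$ is $\Psi(z^k)$ with each $g_{t,i}(\theta_0)$ replaced by $\mathbb E_jg_{t,i}(\theta)$. These gradients differ by $O(\varepsilon)$ wherever $\chi>0$. ∎

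### D.3 Proof of Theorem 3

For the upper bounds, take $K^0=K(\theta_0)$ and a small safe ball centered at $\theta_0$. In (a), integrate the tail bound of Theorem 1(b) and use the continuity of $\kappa_1$. In (b) and (c), use Theorem 2.

For the lower bounds, we use priors with radii $\varepsilon_N\to0$. These are eventually supported in any fixed ball around $\theta_0$. It therefore suffices to bound the Bayes regret $\mathcal R_N=\sum_{k\le N}\mathbb E\rho_k$ for an arbitrary sequence of algorithms. We may restrict attention to subsequences on which $\mathcal R_N=O(\log N)$ in (a), and $\mathcal R_N=O(\sqrt N)$ in (b) and (c).

**Part (a).** Take $\varepsilon_N=1/\log N$ and $\Lambda=0$. We claim that
$$\liminf_{N\to\infty}\ \min_{(\log N)^3\le k\le N}k\,\mathbb E\rho_k\ge\kappa_1(\theta_0).\tag{22}$$
Consider any subsequence of indices $k=k_N$ in this range on which $k\,\mathbb E\rho_k$ is bounded. Since $\mathcal R_N/k\to0$, (20) and the law of large numbers give $V_k/k\to G$ in probability. Also $\mathbb E\xi_k/k\to0$, so $kW_k^{-1}\to G^{-1}$ in probability. Since $\mathbb E\rho_k\to0$, (20) gives $\widehat H_{k,k}-\Psi(z^{*k})\to0$ in probability.

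The nonnegative variable $k\operatorname{tr}(W_k^{-1}\widehat H_{k,k})$ therefore converges in law to $\operatorname{tr}(G^{-1}\Psi(z^{*1}))$. By (21) with $j=k$ and Fatou's lemma,
$$\liminf k\,\mathbb E\rho_k\ge(1-\eta)^3\operatorname{tr}\big(G^{-1}(H-\eta I)\big).$$
Letting $\eta\downarrow0$ proves (22). Summing $1/k$ over the range gives $\liminf\mathcal R_N/\log N\ge\kappa_1(\theta_0)$.

**Part (b).** Here and in (c) we take $j=N$ and put $\widehat H=N^{-1}\sum_k\widehat H_{k,N}$. By (20) and the law of large numbers,
$$\widehat H\to\mathbb E\Psi(z^{*1})\succeq H-\eta I\quad\text{in probability}.\tag{23}$$

Take $\varepsilon_N=N^{-1/4}$, $\Lambda=0$ and a unit vector $v\in\ker G$. By Lemma 4 we may fix $\eta<v^\top Hv/4$. Since $v^\top z_t^{*k}=0$, (20) gives
$$\mathbb E\,v^\top W_Nv\le C(\mathcal R_N+N\varepsilon_N^2+\varepsilon_N^{-2})\le C\sqrt N.$$
By Markov's inequality and (23), for large $N$, with probability at least $1/2$ we have both $v^\top W_Nv\le4C\sqrt N$ and $v^\top\widehat Hv\ge v^\top Hv/2$. Summing (21) and using (17) gives
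$$\mathcal R_N\ge(1-\eta)^3N\,\mathbb E\frac{v^\top\widehat Hv}{v^\top W_Nv}\ge c\sqrt N.$$

**Part (c).** Take $\varepsilon_N=1/\log N$ and the price $\Lambda=U_2\Lambda_*U_2^\top$ from Lemma 6. Because the rank is constant, the orthogonal projection $\Pi(\theta)$ onto $\ker G(\theta)$ is smooth near $\theta_0$. Put
$$U(\theta)=\Pi(\theta)U,\qquad\bar U=\mathbb E_NU(\theta),\qquad S=N^{-1/2}\,\bar U^\top W_N\bar U.$$
We have $|\bar U-U|\le C\varepsilon_N$, so $S\succ0$ for large $N$.

By (7) at $\theta$, every path satisfies $U(\theta)^\top z_t^k=U_2(\theta)^\top e_t^k$. Taking conditional expectations gives
$$\big|\bar U^\top z_t^k-U_2^\top\bar e_t^k\big|\le C\varepsilon_N\,\mathbb E_N|e_t^k|.$$
Hence
$$z_t^{k\top}\bar U\Lambda_*\bar U^\top z_t^k\le\bar e_t^{k\top}\Lambda\bar e_t^k+C\varepsilon_N\,\mathbb E_N|e_t^k|^2.$$
Sum over $k$ and $t$, and use Lemma 1:
$$\sqrt N\,\mathbb E\operatorname{tr}(\Lambda_*S)\le\mathbb E\sum_{k,t}\bar e_t^{k\top}\Lambda\bar e_t^k+C\varepsilon_N\mathcal R_N+C\varepsilon_N^{-2}.\tag{24}$$
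The last two terms are $o(\sqrt N)$. On the other hand, (17) gives
$$\sum_k\operatorname{tr}(W_N^{-1}\widehat H_{k,N})\ge\sqrt N\operatorname{tr}\big(S^{-1}\bar U^\top\widehat H\bar U\big).\tag{25}$$
Substituting (24) and (25) into the sum of (21) yields
$$\frac{\mathcal R_N}{\sqrt N}\ge(1-\eta)^3\,\mathbb E\Big[\operatorname{tr}(\Lambda_*S)+\operatorname{tr}\big(S^{-1}\bar U^\top\widehat H\bar U\big)\Big]-o(1).$$

Put $\eta'=2\eta/\lambda_{\min}(H_U)$. By (23), with probability tending to one, $\bar U^\top\widehat H\bar U\succeq(1-\eta')H_U$. On that event the bracket is at least $(1-\eta')\kappa_2(\theta_0)$ by (18), and it is always nonnegative. Let $N\to\infty$ and then $\eta\downarrow0$. ∎

## Appendix E. Dependency of the Constants on the Horizon

**Proposition 2.** *Suppose $Q\succeq qI$, that $\|A\|$, $\|B\|$, $\|R\|$, $\|R^{-1}\|$ and all $\|P_t\|$ are at most $\Gamma$, and that $\gamma\Gamma^2<q$. There is a constant $C$, depending only on $n,m,q,\Gamma,\gamma$ and $|x_0|$, with the following properties.*

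- *If $\theta$ is identifiable, then $\kappa_1\le CT\|G^{-1}\|$.*
- *If $\theta$ is neither identifiable nor trivial, then $\kappa_2\le C\sqrt T\,(1-\gamma q)^{n(T-1)/4}$.*

*Proof.* Since $q\le\Gamma$, we have $\gamma\Gamma<1$. By (2),
$$F_t^\top P_{t+1}F_t\preceq\frac{P_t-Q}{1-\gamma\Gamma}\preceq\nu P_t,\qquad\nu=\frac{1-q/\Gamma}{1-\gamma\Gamma}<1.$$
Thus $\|F_{s-1}\cdots F_t\|^2\le(\Gamma/q)\nu^{s-t}$ for $t\le s<T$. Unrolling (3) and (8) gives $\|\Sigma_t\|\le C$ and $|\dot K_t[D]|\le C|D|$ for $t<T$. Hence $\|H\|\le CT$, which proves the first bound.

By (7), $U_2^\top U_2\succeq(1+\|K_1\|^2)^{-1}I$. Lemma 7(a) therefore gives $\|\Lambda_*\|\le C\zeta_{T-1}$. Taking $S=\sqrt{T/\zeta_{T-1}}\,I$ in (18) gives $\kappa_2\le C\sqrt{T\zeta_{T-1}}$. Finally, $Q+K_0^\top RK_0\preceq P_0$ implies
$$\zeta_{T-1}\le e^{\gamma(b_{T-1}-b_0)}=\prod_{t=1}^{T-1}\det(I-\gamma P_t)^{1/2}\le(1-\gamma q)^{n(T-1)/2}.\qquad∎$$

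The factor $\|G^{-1}\|$ can be bounded independently of $T$. We have $G\succeq\sum_{t=1}^{T-1}[I\ K_t^\top]^\top[I\ K_t^\top]$, and each gain depends only on the time to go. If Assumption 1 of Xu et al. holds at one horizon $T_0$, this sum is uniformly positive definite for all feasible $T>T_0$. Under the conditions of Proposition 2, the coefficient of $\log N$ is then $O(T)$, whereas the coefficient in their bound is exponential in $T$.
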